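\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}

\title{A short proof of the refinement theorem for splittings of
nonnegative Jacobi iteration matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Novati, Tagliaferro and Zennaro (2025) attached an iterative method to each splitting
of the Jacobi iteration matrix $B_J$ into parts with disjoint supports, and ordered
such splittings by refinement. For $B_J$ nonnegative and irreducible with
$\rho(B_J)>0$, they proved that a refinement strictly decreases, preserves or strictly
increases the spectral radius of the method according as $\rho(B_J)$ is less than,
equal to or greater than $1$. We give a short proof of this theorem. When the
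eigenvalue equation is written on the arcs of the graph of $B_J$, all the splittings
lead to irreducible matrices of the same size, and one identity settles the three
cases together. The weak inequalities for reducible nonnegative $B_J$ with
$\rho(B_J)>0$ follow by continuity. Beyond elementary matrix theory, only the
existence and positivity of Perron vectors are used.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{}

\section{Introduction}
\label{introduction}

Consider a linear system
$$
Ax=b, \qquad A\in\re^{n\times n}, \quad b\in\re^n,
$$
and assume that the diagonal part $D$ of $A$ is nonsingular. The {\em Jacobi method}
for this system reads
$$
x^{(k+1)}=B_Jx^{(k)}+c, \qquad B_J:=I-D^{-1}A, \quad c:=D^{-1}b.
$$
If $L$ and $U$ are the strictly lower and upper triangular parts of $B_J$, the
{\em forward Gauss-Seidel method} has the iteration matrix $(I-L)^{-1}U$. For
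$B_J\ge O$, the theorem of Stein and Rosenberg~\cite{SR} compares the spectral radii
$\rho(\cdot)$ of the two iteration matrices (see Varga~\cite{V} for a proof, and
Brezinski and Redivo-Zaglia~\cite{BR} for a survey of its extensions). Here and below,
inequalities between matrices or vectors are elementwise.

Starting from methods of Ahmadi et al.~\cite{AMKS} and of Tagliaferro~\cite{Ta},
Novati, Tagliaferro and Zennaro~\cite{NTZ} built a large class of iterations on the
following notion.

\begin{definition}
A {\em splitting of order $d$} of $B_J$ is an ordered $d$-tuple
$\cB_{(d)}=\{B_1,\ldots,B_d\}$ of nonzero $(n\times n)$-matrices whose sum is $B_J$
and no two of which have a nonzero entry in the same position.
\label{splitting}
\end{definition}

\vskip 0.2cm

Such a splitting defines an iteration in $\re^{dn}$, and it is {\em refined} by cutting
one of its elements into two parts with a nonzero product (see
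Section~\ref{general_class}). The main theorem of \cite{NTZ} is of Stein-Rosenberg
type. It states that, if $B_J$ is nonnegative and irreducible, a refinement strictly
lowers the spectral radius of the iteration when $0<\rho(B_J)<1$, leaves it equal to
$1$ when $\rho(B_J)=1$, and strictly raises it when $\rho(B_J)>1$.

The difficulty is that the two iteration matrices have different sizes and may be
reducible even though $B_J$ is not. The only earlier proof that we know is the
original one (we refer to Sections~2 and~3 of the preprint version of \cite{NTZ}). It
passes through a spectral equivalence for cuts with zero product, an analysis of the
eigenvalue $1$, ordering and positivity properties of the blocks of a leading
eigenvector, and a homotopy in $B_J$. The weak inequalities are then derived from
Gelfand's formula, and a further argument by contradiction makes them strict.

In this note we avoid these steps by a change of unknowns. We take one unknown for each
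nonzero entry of $B_J$, namely the component of the iterate which that entry
multiplies. The new index set does not depend on the splitting, and the matrix of the
eigenvalue equation on it inherits the irreducibility of $B_J$. Two splittings can then
be compared by subtracting their matrices.

The ingredients are classical. Passing from $(I-L)^{-1}U$ and its eigenvalue $\lambda$
to the irreducible matrix $L+\lambda^{-1}U$ is the device used in \cite[Chapter~3]{V}
for the Stein-Rosenberg theorem. Pairing a left with a right Perron vector is a standard
way to obtain strict inequalities; for general strict comparison theorems, see Elsner et
al.~\cite{EFNSS}. Matrices indexed by arcs correspond to the line digraph of Harary and
Norman~\cite{HN}. Graphs and walks were applied to splittings in the usual sense
$A=M-N$ by Schneider~\cite{S} and by Gemignani and Poloni~\cite{GP}. Recording which
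dependencies read an old value is also the idea behind the update digraphs of Aracena
et al.~\cite{AGMS}. Our contribution is the observation that, on the line digraph of
$B_J$, refinement becomes a strict inclusion between two sets, to which these tools
apply directly.

In Section~\ref{general_class} we recall the methods and the refinement relation.

In Section~\ref{nonnegative} we prove two lemmas and deduce from them the theorem and
its weak form for reducible matrices. No result of \cite{NTZ} is assumed.

Section~\ref{conclusions} contains some closing comments.

\section{The class of iterative methods}
\label{general_class}

The method associated in \cite{NTZ} with a splitting $\cB_{(d)}$ of $B_J$ acts on
$d$-tuples of $n$-vectors by
\begin{equation}
x_p^{(k+1)}=\sum_{q<p}B_qx_q^{(k+1)}+\sum_{q\ge p}B_qx_q^{(k)}+c,
\qquad p=1,\ldots,d.
\label{scheme}
\end{equation}
As in that paper, the symbol $\cB_{(d)}$ also stands for the $(dn\times dn)$ iteration
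matrix. The splitting $\{B_J\}$ of order $1$ gives the Jacobi method.

Let $R_p$ be the linear map of $\re^{dn}$ that overwrites the block $x_p$ with
$B_1x_1+\cdots+B_dx_d$ and leaves the other blocks unchanged. Then (\ref{scheme}) says
that
\begin{equation}
\cB_{(d)}=R_d\cdots R_2R_1 .
\label{product}
\end{equation}
Up to a renumbering of the blocks, the {\em cyclic shift}
$\{B_d,B_1,\ldots,B_{d-1}\}$ has the iteration matrix $R_{d-1}\cdots R_1R_d$. Since
$\rho(XY)=\rho(YX)$, we recover the fact, known from \cite{NTZ}, that {\em cyclic
shifts do not change the spectral radius}.

\begin{definition}
Let $\cB_{(d)}$ and $\cB'_{(d+1)}$ be splittings of $B_J$, with $d\ge 1$. We call
$\cB'_{(d+1)}$ a {\em subdivision} of $\cB_{(d)}$ if, after applying some number of
cyclic shifts to each of them, their elements satisfy
\begin{itemize}
\item[{\rm (I)}] $B'_p=B_p$ for $p=1,\ldots,d-1$;
\item[{\rm (II)}] $B'_d+B'_{d+1}=B_d$.
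\end{itemize}
We call it a {\em refinement}, and write $\cB'_{(d+1)}\succ\cB_{(d)}$, if the shifts
can be chosen so that, in addition,
\begin{itemize}
\item[{\rm (III)}] $B'_{d+1}B'_d\ne O$.
\end{itemize}
\label{refinement}
\end{definition}

\vskip 0.2cm

The partial order of \cite{NTZ} is the transitive closure of $\succ$, so it is enough
to study a single step.

\section{The case of nonnegative Jacobi iteration matrices}
\label{nonnegative}

We use the following two parts of the Perron-Frobenius theorem for a square matrix
$M\ge O$ (see, e.g., Berman and Plemmons~\cite[Chapter~2]{BP}).
\begin{itemize}
\item[{\rm (P1)}]
There is a nonzero vector $v\ge 0$ such that $Mv=\rho(M)v$.
\item[{\rm (P2)}]
If $M$ is irreducible and $Mv=\mu v$ for a nonzero vector $v\ge 0$, then $v>0$ and
there is a vector $u>0$ such that $u^TM=\mu u^T$.
\end{itemize}

\subsection{The eigenvalue equation on the arcs}
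\label{arcs}

Throughout this subsection $B_J$ is nonnegative and irreducible, with $\rho(B_J)>0$.

An {\em arc} is a pair $e=(i,j)$ such that $\beta_e:=(B_J)_{i,j}>0$. By our
assumptions, the arcs form a strongly connected directed graph on $\{1,\ldots,n\}$ in
which at least one arc leaves each vertex. A pair of arcs $(e,f)$ is {\em consecutive}
if $f$ starts where $e$ ends.

\begin{definition}
Given a splitting $\cB_{(d)}$ of $B_J$, the {\em label} $\ell(e)$ of an arc $e=(i,j)$
is the unique index $p$ such that $(B_p)_{i,j}\ne 0$. A consecutive pair $(e,f)$ is
{\em delayed} if $\ell(e)\le\ell(f)$. The set of delayed pairs is denoted by $\Delta$.
\label{delayed}
\end{definition}

\vskip 0.2cm

The name reflects the fact that the $p$-th equation of (\ref{scheme}) reads the old
value of $x_q$ exactly when $p\le q$. Note that $\Delta\ne\emptyset$, because an arc of
label $1$ forms a delayed pair with any arc that follows it.

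\begin{lemma}
Let $\cB_{(d)}$ be a splitting of $B_J$. Then $\lambda:=\rho(\cB_{(d)})$ is positive.
Moreover, the matrix $W$ with rows and columns indexed by the arcs and entries
\begin{equation}
W_{e,f}:=\begin{cases}
\beta_f/\lambda & \text{if $(e,f)$ is delayed,}\\
\beta_f & \text{if $(e,f)$ is consecutive but not delayed,}\\
0 & \text{otherwise,}
\end{cases}
\label{arc_matrix}
\end{equation}
has positive vectors $u,v$ such that $u^TW=u^T$ and $Wv=v$.
\label{fixed_vectors}
\end{lemma}
\begin{proof}
Since $B_J$ has no zero row, each factor in (\ref{product}) is nonnegative and maps
positive vectors to positive vectors. Hence $\cB_{(d)}$ is nonnegative and not
nilpotent, so that $\lambda>0$. By (P1) it has a nonnegative eigenvector for $\lambda$,
with blocks $\alpha_1,\ldots,\alpha_d$. Putting $x_p^{(k)}=\alpha_p$,
$x_p^{(k+1)}=\lambda\alpha_p$ and $c=0$ in (\ref{scheme}) gives
\begin{equation}
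\alpha_p=\sum_{q<p}B_q\alpha_q+\frac{1}{\lambda}\sum_{q\ge p}B_q\alpha_q,
\qquad p=1,\ldots,d.
\label{eigen}
\end{equation}
For each arc $e=(i,j)$ set $v_e:=(\alpha_{\ell(e)})_j\ge 0$. Then the $j$-th component
of (\ref{eigen}) is
\begin{equation}
(\alpha_p)_j=\sum_{\substack{f \text{ leaves } j\\ \ell(f)<p}}\beta_fv_f
+\frac{1}{\lambda}\sum_{\substack{f \text{ leaves } j\\ \ell(f)\ge p}}\beta_fv_f .
\label{component}
\end{equation}
This shows that $v\ne 0$, as the $\alpha_p$ are not all zero. For $e=(i,j)$ and
$p=\ell(e)$, it reads $v_e=(Wv)_e$. Thus $Wv=v$.

Finally, $W$ is irreducible. Indeed, given two arcs $e$ and $f$, a (possibly empty)
path from the end of $e$ to the start of $f$ joins $e$ to $f$ through consecutive
pairs, and $W$ is positive on all such pairs. Now (P2) gives $v>0$ and the vector $u$.
\end{proof}

\vskip 0.2cm

\begin{example}
Let $n=2$, so that the arcs are $e=(1,2)$ and $f=(2,1)$. For the splitting $\{B_J\}$
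both $(e,f)$ and $(f,e)$ are delayed, whereas for $\{U,L\}$ only $(e,f)$ is. The
matrices (\ref{arc_matrix}) are
$$
\left[\begin{array}{cc}0&\beta_f/\lambda\\ \beta_e/\lambda&0\end{array}\right]
\qquad\text{and}\qquad
\left[\begin{array}{cc}0&\beta_f/\lambda\\ \beta_e&0\end{array}\right],
$$
and they have the eigenvalue $1$ for $\lambda=\sqrt{\beta_e\beta_f}$ and
$\lambda=\beta_e\beta_f$, respectively.
\end{example}

\vskip 0.2cm

The second lemma says that removing delayed pairs moves the spectral radius away from
$1$, unless it is equal to $1$.

\begin{lemma}[Comparison]
Let two splittings of $B_J$, of any orders, have spectral radii $\lambda,\lambda'$ and
sets of delayed pairs $\Delta,\Delta'$. If $\Delta'\subseteq\Delta$, then
$$
1-\lambda'=\theta\,(1-\lambda),
$$
where $\theta=1$ if $\Delta'=\Delta$ and $\theta>1$ if $\Delta'\ne\Delta$.
\label{comparison}
\end{lemma}
\begin{proof}
Let $W$ and $W'$ be the matrices (\ref{arc_matrix}) of the two splittings. By
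Lemma~\ref{fixed_vectors} there are positive vectors $u,v'$ with $u^TW=u^T$ and
$W'v'=v'$. For a set $X$ of consecutive pairs put
$S(X):=\sum_{(e,f)\in X}u_e\beta_fv'_f$, which is positive unless $X$ is empty. Since
$W$ and $W'$ agree outside $\Delta$, we have
\begin{equation}
0=u^T(W-W')v'
=\Big(\frac1\lambda-\frac1{\lambda'}\Big)S(\Delta')
+\Big(\frac1\lambda-1\Big)S(\Delta\setminus\Delta').
\label{identity}
\end{equation}
Multiplying by $\lambda\lambda'$ gives
$(\lambda-\lambda')S(\Delta')=\lambda'(1-\lambda)S(\Delta\setminus\Delta')$. As
$\Delta'\ne\emptyset$, the claim holds with
$\theta:=1+\lambda'S(\Delta\setminus\Delta')/S(\Delta')$.
\end{proof}

\subsection{Refinement and speed of convergence}
\label{speed}

We can now prove the main theorem of \cite{NTZ}. We keep the names given there to the
three cases.

\begin{theorem}
Assume that $B_J$ is nonnegative and irreducible, with $\rho(B_J)>0$, and let
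$\cB'_{(d+1)}\succ\cB_{(d)}$ be splittings of $B_J$, with $d\ge 1$. Then:
\begin{itemize}
\item[{\rm (d1)}]
$\rho(B_J)<1$ implies $\rho(\cB'_{(d+1)})<\rho(\cB_{(d)})\le\rho(B_J)$;
\item[{\rm (d2)}]
$\rho(B_J)=1$ implies $\rho(\cB'_{(d+1)})=\rho(\cB_{(d)})=1$;
\item[{\rm (d3)}]
$\rho(B_J)>1$ implies $\rho(\cB'_{(d+1)})>\rho(\cB_{(d)})\ge\rho(B_J)$.
\end{itemize}
For a subdivision that is not a refinement, the same holds with
$\rho(\cB'_{(d+1)})=\rho(\cB_{(d)})$ in place of the strict inequalities between these
two numbers.
\label{main}
\end{theorem}
\begin{proof}
Cyclic shifts preserve the spectral radii, so we may assume that those of
Definition~\ref{refinement} have already been performed. Let $\ell,\Delta$ and
$\ell',\Delta'$ be the labels and the delayed pairs of $\cB_{(d)}$ and $\cB'_{(d+1)}$.

By (I) and (II) we have $\ell=\min\{\ell',d\}$. Hence $\Delta'\subseteq\Delta$, and
$\Delta\setminus\Delta'$ consists of the consecutive pairs $(e,f)$ with $\ell'(e)=d+1$
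and $\ell'(f)=d$. Such a pair exists exactly when $(B'_{d+1})_{i,j}(B'_d)_{j,h}>0$ for
some $i,j,h$. By nonnegativity, this means that
$$
\Delta'\ne\Delta \quad\iff\quad B'_{d+1}B'_d\ne O .
$$
For the splitting $\{B_J\}$ every consecutive pair is delayed. We may therefore apply
Lemma~\ref{comparison} twice, and we obtain
$$
1-\rho(\cB_{(d)})=\theta_0\big(1-\rho(B_J)\big),
\qquad
1-\rho(\cB'_{(d+1)})=\theta\big(1-\rho(\cB_{(d)})\big),
$$
where $\theta_0\ge 1$, while $\theta>1$ if (III) holds and $\theta=1$ otherwise. All
the assertions follow from these two equalities.
\end{proof}

\vskip 0.2cm

\begin{remark}
If $d\ge 2$, the last inequalities in {\rm (d1)} and {\rm (d3)} are strict as well. A
chain of consecutive arcs from one of label $d$ to one of label $1$ must contain a pair
that is not delayed, and so $\theta_0>1$.
\end{remark}

\subsection{Reducible matrices}
\label{reducible}

The companion theorem of \cite{NTZ}, which does not require irreducibility, is a
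limiting case of Theorem~\ref{main}.

\begin{theorem}
Assume that $B_J$ is nonnegative, with $\rho(B_J)>0$, and let $\cB'_{(d+1)}$ be a
subdivision of a splitting $\cB_{(d)}$ of $B_J$, with $d\ge 1$. Then:
\begin{itemize}
\item[{\rm (b1)}]
$\rho(B_J)<1$ implies $\rho(\cB'_{(d+1)})\le\rho(\cB_{(d)})\le\rho(B_J)$;
\item[{\rm (b2)}]
$\rho(B_J)=1$ implies $\rho(\cB'_{(d+1)})=\rho(\cB_{(d)})=1$;
\item[{\rm (b3)}]
$\rho(B_J)>1$ implies $\rho(\cB'_{(d+1)})\ge\rho(\cB_{(d)})\ge\rho(B_J)$.
\end{itemize}
\label{weak}
\end{theorem}
\begin{proof}
Again we may assume that (I) and (II) hold without shifts. Let $Z$ have the entry $1$
at each off-diagonal position where $B_J$ vanishes, and $0$ elsewhere. For
$\varepsilon>0$, add $\varepsilon Z$ to the first element of both splittings, and then
multiply all their elements by
$\gamma_\varepsilon:=\rho(B_J)/\rho(B_J+\varepsilon Z)$. This gives two splittings,
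still satisfying (I) and (II), of the irreducible nonnegative matrix
$\gamma_\varepsilon(B_J+\varepsilon Z)$, whose spectral radius is $\rho(B_J)$. By
Theorem~\ref{main} they satisfy (b1)--(b3).

As $\varepsilon\to 0$ we have $\gamma_\varepsilon\to 1$ and, by (\ref{product}), their
iteration matrices tend to $\cB_{(d)}$ and $\cB'_{(d+1)}$. Since the spectral radius is
continuous, (b1)--(b3) pass to the limit.
\end{proof}

\section{Conclusions}
\label{conclusions}

For an irreducible nonnegative $B_J$ with $\rho(B_J)>0$, the spectral radius of the
method (\ref{scheme}) depends on the splitting only through its set of delayed pairs.
Conditions (I) and (II) make this set no larger, and condition (III) says exactly that
it loses an element. The refinement theorem of \cite{NTZ} then follows, in the
convergent, critical and divergent cases alike, from the identity (\ref{identity}).

The argument relies on nonnegativity. It makes no claim about the effect of refinement
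when $B_J$ has negative entries, which is explored numerically in \cite{NTZ}.

\begin{thebibliography}{99}

\bibitem{AMKS}
{\sc A.~Ahmadi, F.~Manganiello, A.~Khademi, and M.~C. Smith},
{\em A parallel Jacobi-embedded Gauss-Seidel method},
IEEE Trans. Parallel Distrib. Syst., 32 (2021), pp.~1452--1464.

\bibitem{AGMS}
{\sc J.~Aracena, E.~Goles, A.~Moreira, and L.~Salinas},
{\em On the robustness of update schedules in Boolean networks},
BioSystems, 97 (2009), pp.~1--8.

\bibitem{BP}
{\sc A.~Berman and R.~J. Plemmons},
{\em Nonnegative Matrices in the Mathematical Sciences},
SIAM, Philadelphia, 1994.

\bibitem{BR}
{\sc C.~Brezinski and M.~Redivo-Zaglia},
{\em Reuben Louis Rosenberg (1909--1986) and the Stein-Rosenberg theorem},
Electron. Trans. Numer. Anal., 58 (2023), pp.~A1--A38.

\bibitem{EFNSS}
{\sc L.~Elsner, A.~Frommer, R.~Nabben, H.~Schneider, and D.~B. Szyld},
{\em Conditions for strict inequality in comparisons of spectral radii of splittings
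of different matrices},
Linear Algebra Appl., 363 (2003), pp.~65--80.

\bibitem{GP}
{\sc L.~Gemignani and F.~Poloni},
{\em Comparison theorems for splittings of M-matrices in (block) Hessenberg form},
arXiv:2106.10492, 2021.

\bibitem{HN}
{\sc F.~Harary and R.~Z. Norman},
{\em Some properties of line digraphs},
Rend. Circ. Mat. Palermo, 9 (1960), pp.~161--168.

\bibitem{NTZ}
{\sc P.~Novati, F.~Tagliaferro, and M.~Zennaro},
{\em A general class of iterative splitting methods for solving linear systems},
Electron. Trans. Numer. Anal., 63 (2025), pp.~199--230.
Preprint version: arXiv, April 2024.

\bibitem{S}
{\sc H.~Schneider},
{\em Theorems on M-splittings of a singular M-matrix which depend on graph structure},
Linear Algebra Appl., 58 (1984), pp.~407--424.

\bibitem{SR}
{\sc P.~Stein and R.~L. Rosenberg},
{\em On the solution of linear simultaneous equations by iteration},
J. London Math. Soc., 23 (1948), pp.~111--118.

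\bibitem{Ta}
{\sc F.~Tagliaferro},
preprint, Research Square, 2022, as cited in \cite{NTZ}.

\bibitem{V}
{\sc R.~S. Varga},
{\em Matrix Iterative Analysis}, 2nd ed.,
Springer, Berlin, 2000.

\end{thebibliography}

\end{document}
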